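\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\RC}{RatioCut}
\DeclareMathOperator{\Cut}{Cut}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Liso}{L_{\mathrm{iso}}}
\newcommand{\Wiso}{W_{\mathrm{iso}}}
\newcommand{\Uiso}{U_{\mathrm{iso}}}
\newcommand{\Ld}{L_{\delta}}
\newcommand{\Wd}{W_{\delta}}
\newcommand{\ntwo}[1]{\|#1\|_{2}}
\newcommand{\ninf}[1]{\|#1\|_{\infty}}
\newcommand{\nrow}[1]{\|#1\|_{2,\infty}}
\newcommand{\nfro}[1]{\|#1\|_{F}}
\newcommand{\planted}{\{V_i\}_{i=1}^k}
\newcommand{\rival}{\{S_j\}_{j=1}^k}

\begin{document}

\title{\bf A Short Proof of a Performance Guarantee\\ for Spectral Clustering}
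\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering embeds the vertices of a graph using Laplacian eigenvectors and then rounds the embedding to a partition. Boedihardjo, Deng and Strohmer showed that it finds the minimum ratio cut when the links between clusters are weak compared with the connectivity inside them. Their guarantee consists of two theorems: a sharp certificate of optimality and a two-to-infinity norm bound for the embedding. We give a short, self-contained proof of each. The certificate is the sum of three trace inequalities. The norm bound comes from running the heat equation for a logarithmic time, and the only perturbation result it needs is Weyl's inequality. Both proofs give more than the original statements. The certificate becomes a stability estimate, and the norm bound no longer has a hypothesis involving the balance of the clusters.
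\end{abstract}

\section{Introduction}\label{s:intro}
A basic task in data analysis is to split a graph into $k$ parts that are weakly tied to one another. Consider a graph $G$ on $V=\{1,\dots,n\}$ whose weight matrix $W=(w_{uv})$ is symmetric and nonnegative with zero diagonal, and fix $2\le k<n$. A partition of $V$ into nonempty sets $V_1,\dots,V_k$ is scored by
\[
\RC\big(\planted\big)=\sum_{i=1}^k\frac{\Cut(V_i,V_i^c)}{|V_i|},
\qquad
\Cut(S,S^c)=\sum_{u\in S,\ v\notin S}w_{uv}.
\]
The Laplacian $L=\operatorname{diag}(W\ones_V)-W$ satisfies
\begin{equation}\label{eq:form}
x^TLy=\sum_{u<v}w_{uv}(x_u-x_v)(y_u-y_v).
\end{equation}
In particular $\Cut(S,S^c)=\ones_S^TL\ones_S$, and so
\begin{equation}\label{eq:trace}
\RC\big(\planted\big)=\tr(LP),
\qquad
P=\sum_{i=1}^k\frac{\ones_{V_i}\ones_{V_i}^T}{|V_i|}.
\end{equation}
We call $P$ the \emph{averaging matrix} of the partition. It is an orthogonal projection of rank $k$, its entries are nonnegative, and its rows and columns sum to one. It determines the partition up to relabeling.

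Spectral clustering first minimizes the trace in \eqref{eq:trace} over all orthogonal projections of rank $k$, and then returns to a partition:
\begin{enumerate}
\item \emph{Laplacian eigenmap.} Form $U\in\R^{n\times k}$ from orthonormal eigenvectors for the $k$ smallest eigenvalues of $L$.
\item \emph{Rounding.} Split the $n$ rows of $U$, viewed as points of $\R^k$, into $k$ groups.
\end{enumerate}
When does this procedure minimize the ratio cut exactly? Boedihardjo, Deng and Strohmer~\cite{BDS} gave a deterministic sufficient condition. The purpose of this paper is to prove their result by simpler means, with no loss in the hypotheses or the constants.

\subsection{Related work}
For background on spectral clustering, see the survey~\cite{vL}. Ling and Strohmer~\cite{LS} certified minimum ratio cuts through a semidefinite relaxation. Theorem~2.2 of~\cite{BDS} raises the constant in their condition from $1/4$ to the optimal $1/2$. Its proof cuts $W$ into blocks indexed by the intersections of two partitions, and then carries out a long computation with minima and maxima of the block sizes. Our proof compares the two partitions through a single mixed trace and never looks at the intersections. Averaging matrices are a standard tool~\cite{PW,LS}, as is their Frobenius distance~\cite{BJ}. The first of our three inequalities is a summed form of the cut bound in~\cite[Lemma~2.1]{BDS}; the simplification lies in the other two.

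Theorem~2.4 of~\cite{BDS} controls the rows of $U$. It is deduced from a general theorem of Damle and Sun~\cite{DS}, whose proof solves a quadratic matrix equation by the Newton--Kantorovich method. To apply that theorem, the authors of~\cite{BDS} identify a restricted separation of two matrices with an $\ell^\infty$ eigengap, and they bound this eigengap by playing $\ell^\infty$ contraction against $\ell^2$ decay for the powers of a matrix. We borrow this last idea from their Lemmas~4.1 and~4.2. Applied in continuous time to the eigenvectors themselves, it makes both the separation and the theorem of~\cite{DS} unnecessary. We also reprove, in a line each, a case of the Davis--Kahan bound~\cite{DK} and a standard estimate for the Procrustes alignment (see~\cite{CTP}). We know of no earlier proofs of the two theorems other than those in~\cite{BDS}.

\subsection{Notation}
The indicator vector of $S\subseteq V$ is $\ones_S$. The $j$th smallest eigenvalue of a symmetric matrix $A$ is $\lambda_j(A)$, and $A\succeq B$ means that $A-B$ is positive semidefinite. We write $\ntwo{A}$ and $\nfro{A}$ for the spectral and Frobenius norms, $\ninf{A}$ for the largest $\ell^1$ norm of a row, and $\nrow{A}$ for the largest $\ell^2$ norm of a row. The definitions give
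\begin{equation}\label{eq:norms}
\nrow{A}\le\ntwo{A},\qquad
\nrow{AB}\le\ninf{A}\nrow{B},\qquad
\nrow{AB}\le\nrow{A}\ntwo{B}.
\end{equation}

\section{Main results}\label{s:main}
\subsection{Certifying the minimum ratio cut}\label{s:main1}
Fix a partition $\planted$ with averaging matrix $P$, and call its parts clusters. Write $W=\Wiso+\Wd$, where $\Wiso$ holds the edges inside clusters and $\Wd$ the edges between them. The Laplacian splits accordingly as $L=\Liso+\Ld$. With $L_i$ denoting the Laplacian of the subgraph induced on $V_i$, put
\[
\lambda=\min_{i}\lambda_2(L_i),
\qquad
d=\max_{u\in V}\sum_{v\in V}(\Wd)_{uv}.
\]
Clusters with one vertex are omitted from the minimum. Thus $\lambda$ is the least algebraic connectivity of a cluster, and $d$ is the largest weight that a vertex sends out of its cluster. Since $\Liso$ is block diagonal with blocks $L_i$,
\begin{equation}\label{eq:gap}
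\Liso P=0,\qquad \Liso\succeq\lambda(I-P).
\end{equation}
The two theorems of this section are proved in Section~\ref{s:proofs}.

\begin{theorem}\label{thm:cut}
For every $k$-way partition $\rival$ of $V$, with averaging matrix $Q$,
\begin{equation}\label{eq:stable}
\RC\big(\rival\big)-\RC\big(\planted\big)\ \ge\ \Big(\frac{\lambda}{2}-d\Big)\nfro{P-Q}^2 .
\end{equation}
Consequently $\planted$ minimizes the ratio cut if $d\le\lambda/2$, and it is the only minimizer up to relabeling if $d<\lambda/2$.
\end{theorem}

The last sentence is Theorem~2.2 of~\cite{BDS}. The smallest case of the sharpness example given there shows that \eqref{eq:stable} can be an equality.

\begin{example}
Give the edges of a $4$-cycle the weights $1,a,1,a$ in order. Let $V_1,V_2$ be the first and third edges, and $S_1,S_2$ the second and fourth. Then $\lambda=2$, $d=a$ and $\nfro{P-Q}^2=2$. Both sides of \eqref{eq:stable} equal $2-2a$.
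\end{example}

\subsection{A two-to-infinity norm bound for the eigenmap}\label{s:main2}
Assume from now on that $\lambda>0$, and set
\[
r=\frac d\lambda,\qquad m=\min_i|V_i|,\qquad c=\frac nm .
\]
Let $\Uiso\in\R^{n\times k}$ have columns $\ones_{V_i}/\sqrt{|V_i|}$. This is an eigenmap for $\Liso$, and it sends each cluster to a single point. It satisfies $\Uiso\Uiso^T=P$ and $\nrow{\Uiso}=1/\sqrt m$. To compare $U$ with $\Uiso$, let $\tilde V$ be a $k\times k$ orthogonal matrix that minimizes $\nfro{U\tilde V-\Uiso}$.

\begin{theorem}\label{thm:rows}
If $r\ln m<1$, then
\[
\nrow{U\tilde V-\Uiso}\le\frac{r\ln m+2r+4r^2}{1-r\ln m}\cdot\frac1{\sqrt m}.
\]
In particular, if $m\ge3$ and $r\le 1/(2\ln m)$, then
\begin{equation}\label{eq:ten}
\nrow{U\tilde V-\Uiso}\le\frac{10\,r\ln m}{\sqrt m}=\frac{10\sqrt c\;r\ln m}{\sqrt n}.
\end{equation}
\end{theorem}

Theorem~2.4 of~\cite{BDS} assumes $m\ge3$ and $r\le 1/(16(1+c)\ln n)$, and bounds the same quantity by $32\sqrt c\,(r^2+r\ln n)/\sqrt n$. It is therefore contained in \eqref{eq:ten}.

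Whether the logarithm is needed in such a bound was left open in~\cite{BDS}. The following example, which is not used later, shows that it is. It is built from the distance function on a Ramanujan graph, which~\cite{BDS} used for the $\ell^\infty$ eigengap.

\begin{example}\label{ex:log}
By~\cite{MSS} there are $3$-regular graphs $\Gamma$, with an arbitrarily large number $m$ of vertices, whose Laplacians satisfy $\lambda_2(L_\Gamma)\ge3-2\sqrt2>1/6$. Fix a root, let $y_u$ be the distance from $u$ to the root, and let $h=\max_u y_u$. Counting paths gives $m\le4^h$. For $0<\theta\le1/(36h)$ put
\[
f_u=e^{-\theta y_u},\qquad
\mu=3(e^\theta-1)\le6\theta,\qquad
a_u=\frac12\Big(\mu-\frac{(L_\Gamma f)_u}{f_u}\Big).
\]
Adjacent vertices satisfy $|1-f_v/f_u|\le e^\theta-1$, so $0\le a_u\le\mu$. Also $a_u\ge\mu/2$ when $y_u=h$. Take two copies of $\Gamma$ as the clusters, and join the two copies of each $u$ with weight $a_u$. Then $c=2$ and $0<r\le36\theta$.

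By the choice of $a_u$, the vector $(f,-f)$ is an eigenvector of $L$ with eigenvalue $\mu$. Since $\mu<\lambda=\lambda_3(\Liso)\le\lambda_3(L)$, its normalization is the second column of $U$, up to sign. The root and a farthest vertex in the same copy have equal rows in $\Uiso$. Their rows in $U$ are at distance at least $(1-e^{-\theta h})/\sqrt{2m}\ge\theta h/(2\sqrt{2m})$. Hence
\[
\nrow{U\tilde V-\Uiso}\ge\frac{\theta h}{4\sqrt{2m}}\ge\frac{r\ln m}{300\sqrt m}.
\]
Taking $\theta$ small shows that \eqref{eq:ten} is optimal up to an absolute constant.
\end{example}

\section{Discussions}\label{s:discussion}
To obtain the performance guarantee, it remains to account for the rounding step. Following the approach of~\cite[Section~3]{BDS}, say that a rounding method has \emph{tolerance} $C\in(0,1]$ if it returns $\planted$ whenever $r<1/2$ and
\begin{equation}\label{eq:tol}
\nrow{U\tilde V-\Uiso}<\frac C{\sqrt n}.
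\end{equation}

\begin{corollary}\label{cor:main}
Suppose that $m\ge3$ and that the rounding method has tolerance $C$. If
\[
r<\frac{C}{10\sqrt c\,\ln m},
\]
then spectral clustering returns $\planted$, and this is the unique minimizer of the ratio cut.
\end{corollary}

\begin{proof}
The hypothesis gives $r<1/(2\ln m)<1/2$. So \eqref{eq:ten} yields \eqref{eq:tol}, and Theorem~\ref{thm:cut} yields optimality and uniqueness.
\end{proof}

Tolerances are easy to find. Put $\Delta_{ij}=\sqrt{1/|V_i|+1/|V_j|}\ge2/\sqrt n$ for $i\ne j$. Under \eqref{eq:tol}, the rows of $U$ indexed by $V_i$ lie in an open ball $B_i$ of radius $\eta=C/\sqrt n$, and the centers of $B_i$ and $B_j$ are $\Delta_{ij}$ apart. The first method below needs no outside result and works for all $k$. The other two items cover the methods treated in~\cite{BDS}.

\begin{itemize}
\item {\bf Farthest-first traversal}~\cite{Gon}. Start with any row, and keep adding a row farthest from those already chosen until there are $k$. Assign each row to the nearest chosen one. For $C=1/2$, distances within clusters are below $1/\sqrt n$ and distances between clusters are above it. So one row is chosen from each cluster, and every assignment is correct.

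\item {\bf The best threshold cut for $k=2$.} With the first column of $U$ taken constant, the rows lie on a line. For $C=1$ the balls $B_1,B_2$ meet this line in disjoint intervals. Thus $\{V_1,V_2\}$ is a threshold cut of the second column, and by Theorem~\ref{thm:cut} it is the best one.

\item {\bf k-means under a proximity condition.} Let $\mu_i\in B_i$ be the mean of the rows in cluster $i$, and let $\sigma^2$ be the sum of the squared distances from all rows to their own means. Let $\xi_{ij}$ be the least signed distance from a row in cluster $i$ or $j$ to the hyperplane bisecting $\mu_i$ and $\mu_j$, counted as positive on the side of the row's own mean. Means minimize sums of squared distances, so $\sigma<C$. Each row is within $2\eta$ of its mean, so
\[
\xi_{ij}>\tfrac12(\Delta_{ij}-2\eta)-2\eta\ge\tfrac12(1-3C)\Delta_{ij}.
\]
A method that succeeds whenever all $\xi_{ij}>b\,\sigma\Delta_{ij}$ therefore has tolerance $1/(3+2b)$. By the recovery conditions recalled in~\cite[Section~3]{BDS}, the semidefinite method of~\cite{LLLSW} has this property with $b=1/2$, and the methods of~\cite{KK,AS} have it with $b$ a constant multiple of $k$.
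\end{itemize}

We do not need the $\ell^\infty$ eigengap bound of~\cite[Theorem~2.6]{BDS}, but continuous time shortens its proof too. Let $B$ be a self-adjoint $n\times n$ matrix with $B_{uu}\ge\sum_{v\ne u}|B_{uv}|$ for all $u$. Let $x$ lie in an invariant subspace on which the least eigenvalue of $B$ is $\beta>0$. Then $x=\int_0^\infty e^{-tB}Bx\,dt$, and \eqref{eq:shift} below gives
\[
\ninf{x}\le\ninf{Bx}\int_0^\infty\min\{1,\sqrt n\,e^{-\beta t}\}\,dt
=\frac{1+\frac12\ln n}{\beta}\,\ninf{Bx}\le\frac{2\ln n}{\beta}\,\ninf{Bx}.
\]

Finally, Example~\ref{ex:log} limits only the row-wise error. It does not decide the question, raised in~\cite{BDS}, of whether a constant bound on $r$ suffices for exact recovery.

\section{Proofs}\label{s:proofs}
\subsection{Proof for Section~\ref{s:main1}}
We pass from $\tr(\Ld Q)$ to $\tr(\Ld P)$ by way of the mixed trace $\tr(\Ld PQ)$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:cut}]
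Put $s=k-\tr(PQ)=\frac12\nfro{P-Q}^2$. By \eqref{eq:gap} and $Q\succeq0$,
\begin{equation}\label{eq:A}
\tr(\Liso Q)\ge\lambda\tr\big((I-P)Q\big)=\lambda s .
\end{equation}

Next let $x=\ones_{S_j}$. The entries of $y=Px$ lie in $[0,1]$, so $(x_u-x_v)(y_u-y_v)\le(x_u-x_v)^2$. By \eqref{eq:form}, applied to $\Ld$, we get $x^T\Ld Px\le x^T\Ld x$. Dividing by $|S_j|$ and summing over $j$ gives
\begin{equation}\label{eq:B}
\tr(\Ld Q)\ge\tr(\Ld PQ).
\end{equation}

Finally let $M=\Ld P$. For $v\in V_i$, column $v$ of $M$ is $\Ld\ones_{V_i}/|V_i|$. It depends only on $i$, and its entries have absolute value at most $d/|V_i|=dP_{vv}$. Hence, for all $u,v$,
\[
M_{uu}-M_{uv}\le d\,(P_{uu}+P_{vv}-2P_{uv}).
\]
Indeed, both sides vanish if $u$ and $v$ share a cluster, and $P_{uv}=0$ otherwise. Multiply by $Q_{uv}\ge0$ and sum over $u,v$. Since $Q$ is symmetric with unit row sums, the result is $\tr M-\tr(MQ)\le2ds$, that is,
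\begin{equation}\label{eq:C}
\tr(\Ld PQ)\ge\tr(\Ld P)-2ds .
\end{equation}

Add \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C}, and use $\Ld P=LP$. This gives $\tr(LQ)\ge\tr(LP)+(\lambda-2d)s$, which is \eqref{eq:stable}.
\end{proof}

\subsection{Proof for Section~\ref{s:main2}}
Let $B$ be a graph Laplacian, or any matrix with $B_{uu}\ge\sum_{v\ne u}|B_{uv}|$ for all $u$, and let $a=\max_uB_{uu}$. Summing along rows and then expanding the exponential, we have for $t\ge0$
\begin{equation}\label{eq:shift}
\ninf{B-aI}\le a,\qquad
\ninf{e^{-tB}}\le e^{-ta}e^{t\ninf{B-aI}}\le1 .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rows}]
Replace $U$ by $U\tilde V$, and put $H=\Uiso^TU$ and $E=(I-P)U$. Then
\begin{equation}\label{eq:split}
U-\Uiso=E-\Uiso(I-H).
\end{equation}
The choice of $\tilde V$ maximizes $\tr H$. By the singular value decomposition, $\tr H$ is then the sum of the singular values of $H$, which forces $H$ to be symmetric positive semidefinite.

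\emph{The eigenvalue equation.} By \eqref{eq:shift} and symmetry, $\ntwo{\Ld-dI}\le\ninf{\Ld-dI}\le d$. The $k$ smallest eigenvalues of $\Liso$ are zero, so by Weyl's inequality those of $L$ lie in $[0,2d]$. Thus $LU=U\Lambda$ with $\Lambda$ symmetric and $\ntwo{\Lambda-dI}\le d$. From
\[
\Liso E=\Liso U=U(\Lambda-dI)-(\Ld-dI)U
\]
and \eqref{eq:norms} we obtain
\begin{equation}\label{eq:res}
\ntwo{\Liso E}\le2d,\qquad \nrow{\Liso E}\le2d\,\nrow{U}.
\end{equation}
The columns of $E$ lie in the range of $I-P$, an invariant subspace of $\Liso$ on which all its eigenvalues are at least $\lambda$. So $\ntwo{E}\le2r$. Since $I-H^2=E^TE$, the eigenvalues of $H$ lie in $[0,1]$, and
\begin{equation}\label{eq:H}
\ntwo{I-H}\le\ntwo{I-H^2}\le4r^2 .
\end{equation}

\emph{The heat equation.} For every $T\ge0$,
\[
E=e^{-T\Liso}E+\int_0^Te^{-t\Liso}\Liso E\,dt .
\]
The first term has spectral norm at most $2re^{-\lambda T}$. By \eqref{eq:shift} and \eqref{eq:res}, the integrand has two-to-infinity norm at most $2d\,\nrow{U}$. Choosing $T=(\ln m)/(2\lambda)$ gives
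\begin{equation}\label{eq:E}
\nrow{E}\le\frac{2r}{\sqrt m}+(r\ln m)\,\nrow{U}.
\end{equation}

\emph{Conclusion.} Let $\varepsilon=\sqrt m\,\nrow{U-\Uiso}$, so that $\sqrt m\,\nrow{U}\le1+\varepsilon$. Inserting \eqref{eq:H} and \eqref{eq:E} into \eqref{eq:split} yields
\[
\varepsilon\le2r+(1+\varepsilon)\,r\ln m+4r^2 .
\]
Solving for $\varepsilon$ proves the first claim. If $m\ge3$ and $r\ln m\le1/2$, then $\ln m\ge1$ and $r\le1/2$. Hence $2r+4r^2\le4r\ln m$, and $\varepsilon\le10\,r\ln m$.
\end{proof}

\end{document}
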